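\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}{\tilde{\nabla}}
\newcommand{\dq}{\,\tilde{d}_{q,\omega}t}
\newcommand{\eps}{\varepsilon}
\newcommand{\qc}{\mathrm{qc}}
\newcommand{\pc}{\mathrm{pc}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\title[Hahn's symmetric multiple integrals]{Hahn's Symmetric Multiple Integrals,\\ Leitmann's Method and Polyconvexity}
\author{Claude}
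\date{Autonomous unpublished manuscript}

\subjclass[2020]{39A13, 49J45, 49M25}

\keywords{Hahn's symmetric calculus, classical limit, polyconvexity, translation bound, Leitmann's direct method, Walsh expansions}


\begin{document}

\begin{abstract}
We study the classical limit of multiple integrals in Hahn's symmetric quantum calculus, allowing the symmetric difference to be summed over a finite set of steps. For dyadic steps whose number grows and whose range shrinks, we compute the $\Gamma$-limit at every Lipschitz map, with respect to uniform convergence. The Lagrangian is continuous, coercive, and locally uniform in the independent and state variables. The limiting integrand is the supremum of its rank-one convex quadratic minorants. For double integrals this is the polyconvex envelope, whereas the classical problem relaxes to the quasiconvex envelope. As a consequence, a continuous coercive function of the gradient in two variables is polyconvex if and only if linear maps minimize all the corresponding symmetric quantum functionals. For such functions and linear boundary data, the quantum infima tend to the classical infimum for every set of steps exactly when Leitmann's direct method, applied with a combination of minors, gives that infimum. The proof rests on a description of the limiting distributions of Walsh polynomials with rank-one coefficients.
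\end{abstract}

\maketitle

\section{Introduction}

A quantum calculus replaces the derivative by a difference quotient, and so gives a meaning to variational problems for functions that have no derivative. Malinowska and Torres \cite{MT} built such a theory on the operator of Hahn \cite{Hahn}. Its symmetric versions are due to Brito da Cruz and Martins \cite{BM} and to Brito da Cruz, Martins and Torres \cite{BMT}; see also \cite{Thesis}. The paper \cite{BMT} contains an Euler--Lagrange equation, a sufficient condition under convexity, and a version of Leitmann's direct method \cite{Leitmann,CL}. That method solves a problem by changing the unknown and subtracting a Lagrangian whose integral depends only on the boundary data.

A basic question is left aside in \cite{BMT}: does the quantum problem return the classical one as $q\to1$? We study it for multiple integrals of vector-valued functions, where convexity is no longer the natural hypothesis \cite{Morrey,Ball}. The answer turns out to be governed by Leitmann's method.

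Let $q\in\left]0,1\right[$, $\sigma(t)=qt+\omega$ and $\omega_0=\omega/(1-q)$. For a finite nonempty set $K$ of positive integers, put
\begin{equation}
\label{eq:D}
\tilde D^K_{q,\omega}[f](t)
=\frac{\sum_{k\in K}\bigl(f(\sigma^k(t))-f(\sigma^{-k}(t))\bigr)}
{\sum_{k\in K}\bigl(\sigma^k(t)-\sigma^{-k}(t)\bigr)},\qquad t\neq\omega_0 .
\end{equation}
The choice $K=\{1\}$ gives the operator of \cite{BMT}. Applying \eqref{eq:D} in each variable to a map $y:\R^d\to\R^m$ gives a quantum gradient $\tn y$ with values in $\M:=\R^{m\times d}$. On the cube $\Omega=\left]\omega_0,b\right[^d$ we consider the problem
\begin{equation}
\label{P}\tag{P}
\mathcal L_{q,K}(y)=\int_\Omega L\bigl(t,y(t),\tn y(t)\bigr)\dq\longrightarrow\min ,
\end{equation}
with $y$ prescribed near the boundary. Precise definitions are given in Section~\ref{sec:calc}. The Lagrangian is subject to the following hypotheses:
\begin{enumerate}
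\item[(H1)] $L:\overline\Omega\times\R^m\times\M\to[0,\infty[$ is continuous;
\item[(H2)] $L(t,u,F)\ge c|F|^p-C$ for some $c,C>0$ and $p>1$;
\item[(H3)] given $(t_0,u_0)$ and $\eps>0$, one has $L(t,u,F)\ge(1-\eps)L(t_0,u_0,F)-\eps$ for all $F$ and all $(t,u)$ in a neighborhood of $(t_0,u_0)$.
\end{enumerate}
No convexity and no upper growth bound are assumed, and (H3) is automatic when $L=W(F)$.

The classical problem relaxes to the quasiconvex envelope $L^{\qc}$ \cite{Dacorogna}. A standard lower bound for this envelope is the \emph{translation bound} $L^{\tr}$, the supremum of the rank-one convex quadratic minorants of $L(t,u,\cdot)$ \cite{Tartar,Firoozye}. If $\min(m,d)\le2$, it equals the polyconvex envelope. In general it is strictly smaller than $L^{\qc}$. Our main result says that the symmetric calculus attains it. If $K=\{1,2,4,\dots,2^{n-1}\}$, $n\to\infty$ and $2^n(1-q)\to0$, then at every Lipschitz map $y$ the $\Gamma$-limit of $\mathcal L_{q,K}$ for uniform convergence is
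\[
\int_\Omega L^{\tr}\bigl(t,y(t),\nabla y(t)\bigr)\,dt .
\]

Some related work should be mentioned. Limits of lattice energies are usually described by an implicit cell formula \cite{AC}. Linear maps need not minimize a lattice energy \cite{FT}, and discrete null Lagrangians have been used to prove that they do in particular cases \cite{CDKM}. For finite-horizon fractional gradients with radial kernels, the relevant notion remains quasiconvexity \cite{CKS}. Closest in spirit is the theorem of De Rosa, Lei and Young \cite{DLY}, which follows Burago and Ivanov \cite{BI} and characterizes polyconvexity by testing with multiple-valued maps. Our competitors are single-valued, and the construction is different. We are not aware of an earlier difference scheme whose limit is the polyconvex envelope or the translation bound for general Lagrangians.

Section~\ref{sec:calc} sets up the calculus in several variables. In Section~\ref{sec:lemmas} we prove the key fact that the covariance is the only constraint on the limiting distribution of centered Walsh polynomials with rank-one coefficients (Theorem~\ref{thm:walsh}). The classical limit is computed in Section~\ref{sec:limit} (Theorem~\ref{thm:main}). Section~\ref{sec:leit} treats $L=W(F)$ with linear boundary data. There we determine when the quantum infima have the correct limit for every $K$ (Theorem~\ref{thm:leit}) and characterize polyconvexity for $\min(m,d)\le 2$ (Corollary~\ref{cor:poly}). Examples show that each fixed $K$, including $K=\{1\}$, gives a wrong limit for some quasiconvex $W$ when $m=d=2$, and for a neo-Hookean energy when $m=d=3$.

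\section{Hahn's symmetric calculus in several variables}
\label{sec:calc}

We fix $\omega_0\ge0$ and $b>\omega_0$, and let $q$ vary with $\omega=(1-q)\omega_0$. Thus $\sigma^k(t)=\omega_0+q^k(t-\omega_0)$. For $t\in\R^d$ we write
\[
\tau_i=t_i-\omega_0,\qquad T(t)=\diag(\tau_1,\dots,\tau_d).
\]
The \emph{nodes} are the points $t^x=(\sigma^{x_1}(b),\dots,\sigma^{x_d}(b))$, $x\in\Z^d$. A node lies in $\Omega$ when all $x_i\ge1$. Functions on the nodes are also regarded as functions of $x$.

\begin{definition}
We denote by $\tilde D_i$ the operator \eqref{eq:D} acting on the variable $t_i$, and by $\tn y$ the matrix with columns $\tilde D_1[y],\dots,\tilde D_d[y]$. The symmetric integral of a bounded function is
\[
\int_\Omega f\dq=\sum_{t^x\in\Omega}f(t^x)\prod_{i=1}^d\frac{\sigma^{-1}(t^x_i)-\sigma(t^x_i)}2 .
\]
\end{definition}

\begin{remark}
For $d=1$ this is the mean of the Hahn symmetric integrals of \cite{BMT} from $\omega_0$ to $b$ and from $\omega_0$ to $\sigma(b)$, which use the odd and the even nodes, respectively. Both parities are needed in several variables. With $K=\{1\}$ and odd nodes only, different columns of $\tn y$ would involve disjoint sets of values of $y$.
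\end{remark}

The weight of $t^x$ is the volume of its \emph{cell}, the box whose faces lie midway between $t^x$ and the adjacent nodes. The cells of the nodes in $\Omega$ tile the cube $\Omega_q=\left]\omega_0,(b+\sigma(b))/2\right[^d$. We identify a function on these nodes with the corresponding step function, extended by zero to $\Omega$. The symmetric integral is then a Lebesgue integral.

Put $h=-\log q$, $\hbar=\sum_{k\in K}\sinh(kh)$, and
\[
\delta_if(x)=\frac12\sum_{k\in K}\bigl(f(x+ke_i)-f(x-ke_i)\bigr).
\]
If $\delta f$ is the matrix with columns $\delta_if$, then \eqref{eq:D} reads
\begin{equation}
\label{eq:delta}
\tn f(t^x)=-\hbar^{-1}\,\delta f(x)\,T(t^x)^{-1}.
\end{equation}

\begin{definition}
A \emph{scheme} is a sequence $(q_j,K_j)$ with $(1-q_j)\max K_j\to0$. It is \emph{dyadic} if $K_j=\{1,2,4,\dots,2^{n_j-1}\}$ with $n_j\to\infty$. We write $\mathcal L_j$, $\tn_j$, $h_j$, $\hbar_j$ for the objects attached to $(q_j,K_j)$.
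\end{definition}

A fixed $K$ with $q_j\to1$ is a scheme. For every scheme, $\hbar_j\sim h_j\sum_{k\in K_j}k$. In particular $\hbar_j\to0$ if $K_j$ is fixed or if the scheme is dyadic.

\begin{lemma}
\label{lem:basic}
Let $y$ and $\chi$ be Lipschitz on $\R^d$, with $\chi$ scalar, and let $\eta$ be a bounded function on the nodes. Then:
\begin{enumerate}
\item $|\tilde D_i[y]|\le\Lip y$, and $\tn y=A$ if $y(t)=At$;
\item $|\tilde D_i[\chi\eta]-\chi\tilde D_i[\eta]|\le\Lip\chi\cdot\sup|\eta|$;
\item along any scheme, $\tn_jy\to\nabla y$ almost everywhere in $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
The terms in the denominator of \eqref{eq:D} have the same sign, which gives item 1. In item 2, displaying only the $i$th variable, the numerator of the difference is
\[
\sum_{k\in K}\Bigl[\bigl(\chi(\sigma^kt)-\chi(t)\bigr)\eta(\sigma^kt)-\bigl(\chi(\sigma^{-k}t)-\chi(t)\bigr)\eta(\sigma^{-k}t)\Bigr],
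\]
and $t$ lies between $\sigma^kt$ and $\sigma^{-k}t$.

For item 3, let $y$ be differentiable at $t\in\Omega$, and let $t^x$ be the node whose cell contains $t$. The nodes $t^{x\pm ke_i}$ lie within $O(kh_j)$ of $t$. Replacing $y$ by its tangent map at $t$ therefore changes the numerator of \eqref{eq:D} by $o(h_j\sum_{k\in K_j}k)=o(\hbar_j)$. Rademacher's theorem finishes the proof.
\end{proof}

\begin{definition}
An \emph{admissible variation} is a finitely supported map $\eta$ from the nodes to $\R^m$ that vanishes at $t^x$ unless all $x_i>\max K$. Problem \eqref{P} with Lipschitz datum $y:\R^d\to\R^m$ consists in minimizing $\mathcal L_{q,K}(y+\eta)$ over the admissible variations.
\end{definition}

A quadratic form $Q$ on $\M$ is \emph{rank-one convex} if $Q(a\xi^T)\ge0$ for all $a\in\R^m$ and $\xi\in\R^d$. We denote by $\mathcal P$ the set of polynomials of degree at most two on $\M$ whose quadratic part is rank-one convex. The next proof is the classical Plancherel argument of Van Hove (see \cite{Dacorogna}), transferred to Hahn's lattice.

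\begin{theorem}
\label{thm:quad}
If $\eta$ is an admissible variation and $Q$ is a rank-one convex quadratic form, then
\[
\int_\Omega\tn\eta\dq=0,\qquad\int_\Omega Q(\tn\eta)\dq\ge0 .
\]
\end{theorem}

\begin{proof}
Choose $R$ such that $\eta$ and $\tn\eta$ are supported in $\{1,\dots,R\}^d$. The weight of a node is a constant multiple of $\tau_1\cdots\tau_d$. By \eqref{eq:delta}, the integral of $\tilde D_i[\eta]$ telescopes in $x_i$ and vanishes.

Let $D$ act on functions on $\{1,\dots,R\}$ by extending by zero, applying \eqref{eq:D}, and restricting. By \eqref{eq:delta}, $D$ is skew-adjoint for the one-dimensional weights. So it has an orthonormal basis of complex eigenvectors with purely imaginary eigenvalues. Their $d$-fold tensor products $f_l$ form an orthonormal basis for the symmetric integral on $\{1,\dots,R\}^d$. If $\eta=\sum_la_lf_l$ with $a_l\in\mathbb C^m$, then $\tn\eta=\sum_l\mathrm i\,a_l\xi_l^Tf_l$ with real vectors $\xi_l$. Parseval's identity gives
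\[
\int_\Omega Q(\tn\eta)\dq=\sum_l\Bigl[Q\bigl((\operatorname{Re}a_l)\xi_l^T\bigr)+Q\bigl((\operatorname{Im}a_l)\xi_l^T\bigr)\Bigr]\ge0 .\qedhere
\]
\end{proof}

\section{Hahn's symmetric variational calculus and its classical limit}

We first fix the notation for envelopes. For a continuous $W:\M\to[0,\infty[$, put
\begin{align*}
W^{\qc}(A)&=\inf\Bigl\{\int_{]0,1[^d}W(A+\nabla\varphi)\,dt:\ \varphi\in C_c^\infty(\left]0,1\right[^d,\R^m)\Bigr\},\\
W^{\tr}(A)&=\sup\{P(A):\ P\in\mathcal P,\ P\le W\}.
\end{align*}
The function $W$ is \emph{quasiconvex} if $W=W^{\qc}$, and \emph{polyconvex} if it is a convex function of the minors of its argument. Its polyconvex envelope is denoted by $W^{\pc}$. We use the following facts from \cite[Chapters 5 and 6]{Dacorogna}.
\begin{itemize}
\item The function $W^{\qc}$ is quasiconvex and continuous, and $W^{\tr}\le W^{\qc}\le W$. Polyconvex functions are quasiconvex.
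\item The function $W^{\pc}$ is the supremum of the affine combinations of minors that lie below $W$.
\item If $\min(m,d)\le2$, then each rank-one convex quadratic form is the sum of a nonnegative form and a linear combination of $2\times2$ minors.
\end{itemize}
Consequently,
\begin{equation}
\label{eq:pc}
W^{\tr}=W^{\pc}\qquad\text{if }\min(m,d)\le2 .
\end{equation}
Envelopes of $L$ are taken in its last variable.

For $F\in\M$, let $F\otimes F$ be the symmetric operator $X\mapsto\langle F,X\rangle F$ on $\M$. We denote by $\mathcal C$ the cone of finite sums $\sum_lB_l\otimes B_l$ with $\operatorname{rank}B_l\le1$. It contains the identity. A finitely supported probability measure $\nu$ on $\M$ is called \emph{balanced} if
\[
\int F\,d\nu=0,\qquad\int F\otimes F\,d\nu\in\mathcal C .
\]

\begin{definition}
A \emph{Boolean group} is a group $G$ isomorphic to $\{\pm1\}^N$ for some $N$. A map $\Xi:G\to\M$ is a \emph{rank-one field} if, for every character $\chi$ of $G$, the Walsh coefficient $|G|^{-1}\sum_g\chi(g)\Xi(g)$ has rank at most one. The field is \emph{centered} if its mean is zero. Its \emph{law} is the image of the uniform probability on $G$.
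\end{definition}

\subsection{Basic Lemmas}
\label{sec:lemmas}

The first lemma is the usual dual form of the translation bound.

\begin{lemma}[cf.\ \cite{Firoozye}]
\label{lem:dual}
The supremum defining $W^{\tr}(A)$ is attained, and
\[
W^{\tr}(A)=\inf\Bigl\{\int W(A+F)\,d\nu(F):\ \nu\text{ balanced}\Bigr\}.
\]
\end{lemma}

\begin{proof}
If $P\in\mathcal P$ and $\nu$ is balanced, then $\int P(A+F)\,d\nu\ge P(A)$. This gives the inequality $\le$.

For $X\in\M$ and a symmetric operator $S$, let $g(X,S)$ be the infimum of $\int W(A+F)\,d\nu$ over the finitely supported probability measures with mean $X$ and $\int F\otimes F\,d\nu-S\in\mathcal C$. Such measures exist, since for large $c$ there is one with mean $X$ and second moment $S+c\,\mathrm{Id}$. Thus $g$ is a finite convex function, and it has a subgradient at the origin:
\[
g(X,S)\ge g(0,0)+\ell(X)+\ell'(S),
\]
with $\ell$ and $\ell'$ linear. Put $Q(F)=\ell'(F\otimes F)$. If $B$ has rank one, then $g(0,-B\otimes B)\le g(0,0)$, so $Q(B)\ge0$. Dirac masses give
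\[
W(A+F)\ge g(F,F\otimes F)\ge g(0,0)+\ell(F)+Q(F).
\]
Hence some $P\in\mathcal P$ satisfies $P\le W$ and $P(A)=g(0,0)$.
\end{proof}

Being infima of continuous functions, $L^{\tr}$ and $L^{\qc}$ are Borel functions, and they lie between $0$ and $L$.

By Parseval's identity, the law of a centered rank-one field is balanced. We now work towards a converse. The next lemma prescribes, approximately, the directions of the values of a rank-one field.

\begin{lemma}
\label{lem:frames}
Let $\zeta_1,\dots,\zeta_r\in\M$ satisfy $\sum_i\zeta_i\otimes\zeta_i\in\mathcal C$, and let $\eps>0$. Then there are a rank-one field $\Xi:G\to\M$ and a partition $G=G_1\cup\dots\cup G_r$ such that
\[
\Bigl|\sum_{g\in G_i}\Xi(g)\otimes\Xi(g)-\zeta_i\otimes\zeta_i\Bigr|<\eps,\qquad i=1,\dots,r .
\]
\end{lemma}

\begin{proof}
Write $\sum_i\zeta_i\otimes\zeta_i=\sum_iB_i\otimes B_i$ with $\operatorname{rank}B_i\le1$. After adding zero terms we may suppose that both sums have $r\ge2$ terms; parts $G_i$ belonging to added indices are merged with $G_1$ at the end. The linear maps $Z,B:\R^r\to\M$ given by $Ze_i=\zeta_i$ and $Be_i=B_i$ satisfy $ZZ^*=BB^*$. Hence $B=ZO$ for an orthogonal matrix $O$.

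The group $\Gamma=\mathbb F_2^r$ acts on $\R^r$ by $(\gamma z)_i=(-1)^{\gamma_i}z_i$. For a character $\vartheta$ of $\Gamma$,
\begin{equation}
\label{eq:orbit}
\sum_{\gamma\in\Gamma}\vartheta(\gamma)\,\gamma z=
\begin{cases}
2^rz_ie_i&\text{if }\vartheta(\gamma)\equiv(-1)^{\gamma_i}\text{ for some }i,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\emph{Step 1: a bipartite graph.} Let $z^1,z^2,\dots$ be equidistributed on the unit sphere of $\R^r$. Consider the two families
\[
(\gamma z^v)_{v\le M,\ \gamma\in\Gamma},\qquad(O\gamma'z^w)_{w\le M,\ \gamma'\in\Gamma}.
\]
Both equidistribute as $M\to\infty$, so the quadratic transport distance between their empirical measures tends to zero. By Birkhoff's theorem on doubly stochastic matrices, this distance is realized by a bijection between the index sets. Let $E$ be the set of matched pairs $e=((v,\gamma),(w,\gamma'))$, so that $|E|=2^rM$. We write $v=v(e)$, $w=w(e)$, and put
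\[
\Phi^0(e)=Z\gamma z^v,\qquad\Phi(e)=B\gamma'z^w=ZO\gamma'z^w .
\]
Then
\begin{equation}
\label{eq:match}
\frac1{|E|}\sum_{e\in E}|\Phi(e)-\Phi^0(e)|^2\to0,\qquad\frac1M\sum_{v\le M}(z^v_i)^2\to\frac1r\qquad(M\to\infty).
\end{equation}

\emph{Step 2: labels.} We label the vertices of a $\Z^E$-cover of this graph so that the neighbors of each vertex form an affine space over $\mathbb F_2$. Let $\mathbb K$ be the field of rational functions over $\mathbb F_2$ in independent indeterminates $X_v$, $X_{v,i}$, $Y_w$, $Y_{w,i}$, where $v,w\le M$ and $0\le i\le r$. For $e=((v,\gamma),(w,\gamma'))$ put
\[
\lambda_e=X_{v,0}+\sum_{i=1}^r\gamma_iX_{v,i},\qquad\mu_e=Y_{w,0}+\sum_{i=1}^r\gamma'_iY_{w,i}.
\]
For $n\in\Z^E$ put
\begin{gather*}
\mathsf a^n=\prod_e\bigl(X_{v(e)}/\mu_e\bigr)^{n_e},\qquad
\mathsf b^n=\prod_e\bigl(\lambda_e/Y_{w(e)}\bigr)^{n_e},\\
\alpha(v,n)=X_v\,\mathsf a^n,\qquad\beta(w,n)=Y_w\,\mathsf b^n .
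\end{gather*}
The polynomials $X_v,Y_w,\lambda_e,\mu_e$ are distinct and irreducible. By unique factorization, $\alpha(v,n)$ determines $n$, through the exponents of the $\mu_e$, and then $v$. So $\alpha$ is injective, and the same holds for $\beta$. If $1_e$ is the $e$th unit vector of $\Z^E$, then
\begin{equation}
\label{eq:labels}
\alpha(v(e),n-1_e)=\mathsf a^n\mu_e,\qquad\beta(w(e),n+1_e)=\mathsf b^n\lambda_e .
\end{equation}

\emph{Step 3: the field.} Fix a positive integer $R$. Let $H$ be the additive subgroup of $\mathbb K$ generated by all $\alpha(v,n)$ and $\beta(w,n)$ with $n\in\{0,\dots,R+1\}^E$. It is a Boolean group, and so is $G=H\times\widehat H$, where $\widehat H$ is the group of characters. For $e\in E$ and $n\in\{0,\dots,R\}^E$ define
\[
f_{e,n}(s,\psi)=\mathbf 1_{\{s=\alpha(v(e),n)\}}\;\psi\bigl(\beta(w(e),n+1_e)\bigr),\qquad(s,\psi)\in G .
\]
The two labels in this formula determine $n$ and $n+1_e$, hence $e$. The functions $f_{e,n}$ are therefore orthogonal for counting measure, each with squared norm $|H|$. With $n$ running over $\{1,\dots,R\}^E$, put
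\[
\Xi=c\sum_{e,n}\Phi(e)f_{e,n-1_e},\qquad\Xi^0=c\sum_{e,n}\Phi^0(e)f_{e,n},\qquad c^2=\frac r{|H|\,|E|\,R^{|E|}} .
\]
For each $e$, the two ranges of the second index share all but a fraction $1/R$ of their elements. Hence
\begin{equation}
\label{eq:close}
\sum_{g\in G}|\Xi(g)-\Xi^0(g)|^2\le\frac r{|E|}\sum_e|\Phi(e)-\Phi^0(e)|^2+\frac{2r\|Z\|^2}R .
\end{equation}

We check that $\Xi$ is a rank-one field. The characters of $G$ are the maps $(s,\psi)\mapsto\chi(s)\psi(s')$ with $\chi\in\widehat H$ and $s'\in H$. Summation over $\psi$ shows that the corresponding coefficient of $\Xi$ vanishes unless $s'=\beta(w,n)$ for some $w$ and some $n\in\{1,\dots,R\}^E$. This pair is unique, and by \eqref{eq:labels} the coefficient is then
\[
\frac c{|H|}\sum_{e:\,w(e)=w}\chi(\mathsf a^n\mu_e)\,B\gamma'z^w .
\]
Here $e$ is parametrized by $\gamma'\in\Gamma$, and $\gamma'\mapsto\mathsf a^n\mu_e$ is an affine map into $H$. Thus $\chi(\mathsf a^n\mu_e)$ is, up to a constant sign, a character of $\gamma'$. By \eqref{eq:orbit}, the coefficient is a multiple of a single $B_i$.

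\emph{Step 4: the values.} The field $\Xi^0$ vanishes at $(s,\psi)$ unless $s=\alpha(v,n)$ for some $v$ and some $n\in\{1,\dots,R\}^E$. In that case, by \eqref{eq:labels},
\[
\Xi^0(s,\psi)=c\sum_{e:\,v(e)=v}\psi(\mathsf b^n\lambda_e)\,Z\gamma z^v .
\]
The affine map $\gamma\mapsto\mathsf b^n\lambda_e$ into $H$ is injective. So $\psi(\mathsf b^n\lambda_e)$ is, up to a constant sign, a character of $\gamma$, and each character occurs for exactly $2^{-r}|H|$ values of $\psi$. Let $G_i$ be the set of $(s,\psi)$ for which this character is $(-1)^{\gamma_i}$. By \eqref{eq:orbit}, $\Xi^0=\pm c\,2^rz^v_i\zeta_i$ on $G_i$, and $\Xi^0=0$ at the remaining points, which we add to $G_1$. Therefore
\[
\sum_{g\in G_i}\Xi^0(g)\otimes\Xi^0(g)=\Bigl(\frac rM\sum_{v\le M}(z^v_i)^2\Bigr)\zeta_i\otimes\zeta_i .
\]
For large $M$ and $R$, the lemma follows from \eqref{eq:match}, \eqref{eq:close} and the Cauchy--Schwarz inequality.
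\end{proof}

\begin{remark}
Step 1 is a form of the approximation of representations of free groups by finite permutation representations; see Lubotzky and Shalom \cite{LS}.
\end{remark}

Fix a closed cube $\mathsf B\subset\M$ centered at the origin, with sides parallel to the coordinate axes. Let $\mathcal R$ be the weakly closed convex hull of the laws of centered rank-one fields with values in $\mathsf B$.

The set $\mathcal R$ contains every probability measure on $\mathsf B$ under which the entries are independent and symmetric. To see this, let each entry be a function of mean zero on its own Boolean group. On the product of these groups, each Walsh coefficient has at most one nonzero entry. The laws of such fields approximate the given measure.

We identify absolutely continuous measures with their densities, and write
\[
\Delta_X\rho=\tfrac12\rho(\cdot-X)+\tfrac12\rho(\cdot+X)-\rho,\qquad X\in\M .
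\]

\begin{lemma}
\label{lem:exchange}
Let $\Xi:G\to\M$ be a rank-one field and let $\nu\in\mathcal R$ have a continuous positive density on $\mathsf B$. Let $c>0$, and let $\rho_g$, $g\in G$, be continuous probability densities with $c\rho_g\le\nu$ and $\supp\rho_g\pm\Xi(g)\subset\mathsf B$. Then
\[
\nu+s\sum_{g\in G}\Delta_{\Xi(g)}\rho_g\in\mathcal R\qquad\text{for }0\le s\le c^{|G|}/|G| .
\]
\end{lemma}

\begin{proof}
Let $\nu_g\in\mathcal R$, and let $\psi_g:\mathsf B\to[0,1]$ be Borel functions vanishing outside $\supp\rho_g$. Consider the measure
\begin{equation}
\label{eq:mix}
\frac1{|G|}\sum_{g\in G}\Bigl[\nu_g+\Bigl(\prod_{g'\ne g}\int\psi_{g'}\,d\nu_{g'}\Bigr)\Delta_{\Xi(g)}(\psi_g\nu_g)\Bigr].
\end{equation}
Suppose first that each $\nu_g$ is the law of a centered rank-one field $F_g:S_g\to\mathsf B$, and that each $\psi_g$ takes only the values $0$ and $1$. Then \eqref{eq:mix} is the law of
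\[
F(\mathbf s,g,\epsilon)=F_g(s_g)+\epsilon\,\Xi(g)\prod_{g'\in G}\psi_{g'}\bigl(F_{g'}(s_{g'})\bigr)
\]
on the Boolean group $\bigl(\prod_gS_g\bigr)\times G\times\{\pm1\}$. This field is centered and takes values in $\mathsf B$.

A Walsh coefficient of $F$ that involves $\epsilon$ is a scalar multiple of a coefficient of $\Xi$. Since the $F_g$ are centered, a coefficient that does not involve $\epsilon$ vanishes unless its character is nontrivial on exactly one of the groups $S_g$. It is then a multiple of a coefficient of $F_g$. So $F$ is a rank-one field, and \eqref{eq:mix} belongs to $\mathcal R$.

Expression \eqref{eq:mix} is affine in each $\nu_g$ and in each $\psi_g$. The conclusion thus extends to finite convex combinations of laws, and to functions $\psi_g$ with values in $[0,1]$, of which only finitely many values matter. For continuous $\psi_g$ it extends by weak continuity to all $\nu_g\in\mathcal R$. Taking $\nu_g=\nu$ and $\psi_g=c\rho_g/\nu$ proves the lemma for $s=c^{|G|}/|G|$. Smaller values of $s$ follow by convexity.
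\end{proof}

\begin{theorem}
\label{thm:walsh}
Every balanced measure supported in the interior of $\mathsf B$ belongs to $\mathcal R$, and is a weak limit of laws of centered rank-one fields with values in $\mathsf B$. Consequently, for every continuous $W:\M\to[0,\infty[$,
\[
W^{\tr}(A)=\inf\bigl\{\E\,W(A+F):\ F\text{ a centered rank-one field}\bigr\}.
\]
\end{theorem}

\begin{proof}
Let $\nu=\sum_i\theta_i\delta_{A_i}$ be the measure, and put $\zeta_i=\sqrt{\theta_i}\,A_i$. Let $\varphi$ be a smooth probability density with small support that is a product of even functions of the entries. Let $u$ be the uniform density on $\mathsf B$. Both $\varphi$ and $u$ belong to $\mathcal R$. The functions
\[
\rho_i=\int_0^12(1-s)\,\varphi(\cdot-sA_i)\,ds
\]
are smooth probability densities supported in the interior of $\mathsf B$. Since $\sum_i\theta_iA_i=0$, Taylor's formula gives
\begin{equation}
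\label{eq:taylor}
\nu*\varphi-\varphi=\frac12\sum_iD^2\rho_i[\zeta_i,\zeta_i].
\end{equation}
Take $\Xi$ and the sets $G_i$ from Lemma~\ref{lem:frames}, and put
\[
\kappa=\lambda^{-2}\sum_i\sum_{g\in G_i}\Delta_{\lambda\Xi(g)}\rho_i,\qquad\lambda>0 .
\]
As $\lambda\to0$, this function tends uniformly to $\frac12\sum_i\sum_{g\in G_i}D^2\rho_i[\Xi(g),\Xi(g)]$. Let $0<\eps<1$. By \eqref{eq:taylor}, we can choose first $\Xi$ and then $\lambda$ so that $\supp\rho_i\pm\lambda\Xi(g)\subset\mathsf B$ for all $i$ and $g$, and
\[
|\kappa-(\nu*\varphi-\varphi)|\le\eps u/2 .
\]
The densities
\[
\nu^s=(1-\eps)(\varphi+s\kappa)+\eps u,\qquad0\le s\le1,
\]
are continuous on $\mathsf B$ and satisfy $\nu^s\ge\eps u/2$. So there is $c>0$ with $c\rho_i\le\nu^s$ for all $i$ and $s$. We apply Lemma~\ref{lem:exchange} to the field $\lambda\Xi$, with $\rho_g=\rho_i$ for $g\in G_i$. It gives a number $s_0>0$, independent of $s$, such that $\nu^s\in\mathcal R$ implies $\nu^{s'}\in\mathcal R$ for $s\le s'\le\min(s+s_0,1)$. Since $\nu^0\in\mathcal R$, we get $\nu^1\in\mathcal R$. Letting $\eps\to0$ gives $\nu*\varphi\in\mathcal R$, and shrinking the support of $\varphi$ gives $\nu\in\mathcal R$.

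The field in the proof of Lemma~\ref{lem:exchange}, taken with $\Xi=0$, shows that the average of any $2^N$ laws of centered rank-one fields is again such a law. Hence these laws are dense in $\mathcal R$.

The cube $\mathsf B$ is arbitrary, and laws of centered rank-one fields are balanced. The formula for $W^{\tr}$ now follows from Lemma~\ref{lem:dual}.
\end{proof}

\begin{remark}
The small reserve $\eps u$ plays the role of the auxiliary matrices in Tartar's four-matrix construction (see \cite{Muller}). It is needed at each step, but has negligible mass at the end.
\end{remark}

The next lemma shows that the symbols of the dyadic operators can be prescribed at finitely many frequencies. We write $\T=\R/2\pi\Z$.

\begin{lemma}
\label{lem:dyadic}
Let $\Lambda\subset\Z^N$ be a finite set of vectors, each with an odd entry and no two opposite. Put
\[
S_n(\theta)=\Bigl(\sum_{l=0}^{n-1}\sin(2^l\kappa\cdot\theta)\Bigr)_{\kappa\in\Lambda},\qquad\theta\in\T^N .
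\]
For every sufficiently small $v\in\R^\Lambda$ there are $\theta_n\in\T^N$ with $S_n(\theta_n)/n\to v$.
\end{lemma}

\begin{proof}
The functions $\sin(2^l\kappa\cdot\theta)$ are orthogonal, so $r\cdot S_\ell$ has mean square $\ell|r|^2/2$ for each $r\in\R^\Lambda$. As $S_\ell$ is odd, there is $\theta'$ with
\begin{equation}
\label{eq:push}
r\cdot S_\ell(\theta')\le-\sqrt{\ell/2}\,|r| .
\end{equation}
Given $\theta$ and $\theta'$, there is $\theta''$ with $2^\ell\theta''=\theta$ whose coordinates lie within $2\pi2^{-\ell}$ of those of $\theta'$. Then
\[
S_{n+\ell}(\theta'')=S_\ell(\theta'')+S_n(\theta),\qquad|S_\ell(\theta'')-S_\ell(\theta')|\le C,
\]
where $C$ depends only on $\Lambda$. Fix $\ell$ with $\sqrt{\ell/2}\ge C+1$, and let $|v|\le1/\ell$.

Start with $\theta^0=0$. Given $\theta^j$, put $r_j=S_{j\ell}(\theta^j)-j\ell v$. Choose $\theta'$ by \eqref{eq:push} with $r=r_j$, and let $\theta^{j+1}$ be the point $\theta''$ obtained from $\theta^j$ and $\theta'$. The increments $r_{j+1}-r_j=S_\ell(\theta^{j+1})-\ell v$ are bounded, and $(r_{j+1}-r_j)\cdot r_j\le0$. Hence $|r_j|^2=O(j)$, and we may take $\theta_n=\theta^{\lfloor n/\ell\rfloor}$.
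\end{proof}

It remains to place oscillating fields on Hahn's lattice. A random map $U:\Z^d\to\R^m$ is \emph{stationary} if its distribution is invariant under translations. We denote by $\|U\|$ the supremum of $|U(x)|$ over all $x$ and all realizations.

\begin{definition}
Fix a scheme. A probability measure $\nu$ on $\M$ is \emph{attained at} $t\in\Omega$ if there are stationary random maps $U_j$ such that $\hbar_j\|U_j\|\to0$ and the matrices $\delta U_j(0)T(t)^{-1}$, computed with $K_j$, are uniformly bounded and converge in law to $\nu$.
\end{definition}

\begin{lemma}
\label{lem:recovery}
Assume (H1), and fix a scheme, a Lipschitz map $y$ and a bounded measurable function $f$ on $\Omega$. Suppose that for almost every $t$ and every $\eps>0$ some measure $\nu$ attained at $t$ satisfies
\[
\int L\bigl(t,y(t),\nabla y(t)+F\bigr)\,d\nu(F)<f(t)+\eps .
\]
Then there are admissible variations $\eta_j$ with $\sup|\eta_j|\to0$ and
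\[
\limsup_{j\to\infty}\mathcal L_j(y+\eta_j)\le\int_\Omega f\,dt .
\]
\end{lemma}

\begin{proof}
Fix $\eps>0$. Let $t_0$ be a Lebesgue point of $\nabla y$ and of $f$ at which the hypothesis holds. Take the corresponding maps $U_j$, and let $X$ be a bounded random matrix to which $\delta U_j(0)$ converges in law. For every sufficiently small closed cube $J\subset\Omega$ centered at $t_0$, the inequality
\begin{equation}
\label{eq:cube}
\int_J\E\,L\bigl(t,y,\nabla y+\chi XT(t)^{-1}\bigr)\,dt<\int_J(f+\eps)\,dt
\end{equation}
holds with $\chi=1$. It therefore also holds with some smooth $\chi:\R^d\to[0,1]$ supported in the interior of $J$. By Vitali's covering theorem, finitely many disjoint cubes $J^l$ of this kind cover $\Omega$ up to a set of measure $\eps$. With the corresponding $\chi^l$ and $U^l_j$, put
\[
\eta_j(t^x)=-\hbar_j\sum_l\chi^l(t^x)\,U^l_j(x).
\]
These random variations tend to zero uniformly. They are admissible for large $j$, because $q_j^{\max K_j}\to1$. By \eqref{eq:delta} and Lemma~\ref{lem:basic},
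\[
\tn_j\eta_j(t^x)=\sum_l\chi^l(t^x)\,\delta U^l_j(x)\,T(t^x)^{-1}+o(1),
\]
uniformly in $x$ and in the realization. At most one term of the sum is nonzero, and $\delta U^l_j(x)$ has the law of $\delta U^l_j(0)$. Lemma~\ref{lem:basic}, bounded convergence and \eqref{eq:cube} give
\[
\lim_{j\to\infty}\E\,\mathcal L_j(y+\eta_j)\le\int_\Omega f\,dt+C\eps,
\]
where $C$ depends only on $|\Omega|$ and on bounds for $f$ and $L(\cdot,y,\nabla y)$. For each $j$ we choose a realization for which $\mathcal L_j(y+\eta_j)$ does not exceed its expectation. A diagonal argument as $\eps\to0$ completes the proof.
\end{proof}

\subsection{The Classical Limit}
\label{sec:limit}

\begin{theorem}[The classical limit]
\label{thm:main}
Let $L$ satisfy (H1)--(H3), let $y:\R^d\to\R^m$ be Lipschitz, and let $(q_j,K_j)$ be a scheme. Below, $(\eta_j)$ denotes a sequence of admissible variations with $\sup|\eta_j|\to0$.
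\begin{enumerate}
\item For every such sequence,
\[
\liminf_{j\to\infty}\mathcal L_j(y+\eta_j)\ge\int_\Omega L^{\tr}(t,y,\nabla y)\,dt .
\]
\item For some such sequence,
\[
\limsup_{j\to\infty}\mathcal L_j(y+\eta_j)\le\int_\Omega L^{\qc}(t,y,\nabla y)\,dt .
\]
\item If the scheme is dyadic, then for some such sequence,
\[
\lim_{j\to\infty}\mathcal L_j(y+\eta_j)=\int_\Omega L^{\tr}(t,y,\nabla y)\,dt .
\]
\end{enumerate}
In particular, if $\min(m,d)\le2$, then the $\Gamma$-limit at $y$ along every dyadic scheme, in the sense of items 1 and 3, is $\int_\Omega L^{\pc}(t,y,\nabla y)\,dt$.
\end{theorem}

\begin{proof}
1. Passing to a subsequence, we may assume that the lower limit is a finite limit. Put $Y_j=\tn_jy$ and $V_j=\tn_j\eta_j$. By Lemma~\ref{lem:basic}, $Y_j\to\nabla y$ boundedly almost everywhere. By (H2), the sequence $V_j$ is bounded in $L^p(\Omega)$.

Let $\chi\in C_c^\infty(\Omega)$, and let $\chi_j$ be the associated step functions, which tend to $\chi$ uniformly. The variation $\chi\eta_j$ is admissible, and $\tn_j(\chi\eta_j)-\chi_jV_j\to0$ uniformly by Lemma~\ref{lem:basic}. Theorem~\ref{thm:quad} therefore gives
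\[
\int_\Omega\chi_jV_j\,dt\to0,\qquad\liminf_{j\to\infty}\int_\Omega\chi_j^2\,Q(V_j)\,dt\ge0
\]
for each rank-one convex form $Q$. The first relation shows that $V_j\to0$ weakly in $L^p$. If $P\in\mathcal P$ has quadratic part $Q$, then $P(Y_j+V_j)=P(Y_j)+DP(Y_j)V_j+Q(V_j)$. Hence
\begin{equation}
\label{eq:lsc}
\liminf_{j\to\infty}\int_\Omega\chi_j^2\,P(Y_j+V_j)\,dt\ge\int_\Omega\chi^2P(\nabla y)\,dt .
\end{equation}

Put $f=L^{\tr}(\cdot,y,\nabla y)$, fix $0<\eps<1$, and let $t_0$ be a Lebesgue point of $\nabla y$ and of $f$. By Lemma~\ref{lem:dual} there is $P_0\in\mathcal P$ with $P_0\le L(t_0,y(t_0),\cdot)$ and $P_0(\nabla y(t_0))=f(t_0)$. By (H3), the polynomial $P=(1-\eps)P_0-\eps$ lies below $L(t,u,\cdot)$ for all $(t,u)$ in an open neighborhood of $(t_0,y(t_0))$. For every sufficiently small closed cube $J$ centered at $t_0$, the graph of $y$ over $J$ lies in this neighborhood, and
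\[
\int_J\chi^2P(\nabla y)\,dt>\int_J\bigl((1-\eps)f-2\eps\bigr)\,dt
\]
for some smooth $\chi:\R^d\to[0,1]$ supported in the interior of $J$. Choose finitely many disjoint cubes of this kind that cover $\Omega$ up to measure $\eps$, with corresponding $\chi^l$ and $P^l$. Since $L\ge0$, for large $j$ we have
\[
\mathcal L_j(y+\eta_j)\ge\sum_l\int_\Omega(\chi^l_j)^2P^l(Y_j+V_j)\,dt .
\]
Item 1 follows from \eqref{eq:lsc} on letting $\eps\to0$.

2. Let $\varphi\in C_c^\infty(\left]0,1\right[^d,\R^m)$ be extended periodically, and let $z$ be uniformly distributed in the unit cube. Choose $\lambda_j>0$ with $h_j/\lambda_j\to0$ and $\lambda_j\max K_j\to0$. For $t\in\Omega$, the maps
\[
U_j(x)=\Bigl(\lambda_j\sum_{k\in K_j}k\Bigr)^{-1}\varphi\bigl(z+\lambda_jT(t)x\bigr)
\]
are stationary, and $\hbar_j\|U_j\|=O(h_j/\lambda_j)$. Moreover, $\delta U_j(0)T(t)^{-1}\to\nabla\varphi(z)$ uniformly in $z$. So the law of $\nabla\varphi(z)$ is attained at $t$, and Lemma~\ref{lem:recovery} applies with $f=L^{\qc}(\cdot,y,\nabla y)$.

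3. Fix a point $t\in\Omega$ of differentiability of $y$ and $\eps>0$. Put $W=L(t,y(t),\cdot)$ and $A=\nabla y(t)$. By Theorem~\ref{thm:walsh} there is a field
\[
F(\epsilon)=\sum_{\emptyset\ne S\subset\{1,\dots,N\}}B_S\prod_{l\in S}\epsilon_l,\qquad\epsilon\in\{\pm1\}^N,\quad\operatorname{rank}B_S\le1,
\]
with $\E\,W(A+F)<W^{\tr}(A)+\eps$. Let $z$ be uniformly distributed in $\T^N$. We replace each $\epsilon_l$ by $\rho(z_l)$, where $\rho$ is a Fej\'er mean of the function $\operatorname{sign}\cos$. These means are bounded by one and converge almost everywhere. For a mean of high order, the resulting matrix $F^*(z)$ therefore still satisfies
\[
\E\,W(A+F^*(z))<W^{\tr}(A)+\eps .
\]

The function $\rho$ is an even trigonometric polynomial with only odd frequencies. So each frequency of $\prod_{l\in S}\rho(z_l)$ has odd entries on $S$ and zero entries elsewhere, and in particular determines $S$. Thus
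\[
F^*(z)=\sum_{\kappa\in\Lambda}a_\kappa\xi_\kappa^T\cos(\kappa\cdot z),
\]
where $a_\kappa\in\R^m$, $\xi_\kappa\in\R^d$, and $\Lambda$ is as in Lemma~\ref{lem:dyadic}. For a small $c>0$, that lemma gives points $\theta_{j,1},\dots,\theta_{j,d}\in\T^N$ with
\[
\frac1{n_j}\sum_{k\in K_j}\sin(k\,\kappa\cdot\theta_{j,i})\longrightarrow c\,\tau_i\,\xi_{\kappa,i},\qquad\kappa\in\Lambda,\quad i=1,\dots,d .
\]
The maps
\[
U_j(x)=\frac1{c\,n_j}\sum_{\kappa\in\Lambda}a_\kappa\sin\Bigl(\kappa\cdot\Bigl(z+\sum_{i=1}^dx_i\theta_{j,i}\Bigr)\Bigr)
\]
are stationary, and $\hbar_j\|U_j\|\to0$. By the addition formula for the sine,
\[
\delta_iU_j(0)=\frac1{c\,n_j}\sum_{\kappa\in\Lambda}a_\kappa\cos(\kappa\cdot z)\sum_{k\in K_j}\sin(k\,\kappa\cdot\theta_{j,i}).
\]
Hence $\delta U_j(0)T(t)^{-1}\to F^*(z)$ uniformly in $z$, and the law of $F^*(z)$ is attained at $t$. Lemma~\ref{lem:recovery} with $f=L^{\tr}(\cdot,y,\nabla y)$, together with item 1, proves item 3.

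The last assertion follows from \eqref{eq:pc}.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, the $\Gamma$-limit at $y$ equals $\int_\Omega L^{\qc}(t,y,\nabla y)\,dt$ for all schemes if and only if $L^{\qc}=L^{\tr}$ almost everywhere along $y$. For $\min(m,d)=1$ both envelopes are the convex envelope. This is why the phenomenon cannot be seen in single integrals.
\end{remark}

\begin{remark}
The functionals $\mathcal L_j$ are not equicoercive for uniform convergence; for instance, $\tn$ annihilates $(-1)^{x_1}$. So Theorem~\ref{thm:main} does not by itself give convergence of the unrestricted infima in \eqref{P}. We prove such convergence below for $L=W(F)$ and linear data, and make no claim about it for other data.
\end{remark}

\subsection{Leitmann's Direct Method}
\label{sec:leit}

From now on $L=W(F)$ satisfies (H1) and (H2), and the datum is $y_A(t)=At$. We denote the infimum in \eqref{P} by $\mathcal M_{q,K}(A)$, with no restriction on the size of the variations. The infimum of the classical problem, over smooth compactly supported variations, is $|\Omega|W^{\qc}(A)$.

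In this setting Leitmann's method takes the following form. Suppose that $N\le W$ is an affine combination of minors. Substitute $y=\bar y+At$ and put $\bar W=(W-N)(A+\cdot)\ge0$. The difference $W(\nabla y)-\bar W(\nabla\bar y)=N(\nabla y)$ is a divergence, with integral $|\Omega|N(A)$. This number is therefore a lower bound for the classical infimum. We say that the method is \emph{exact at} $A$ if $N(A)=W^{\qc}(A)$ for some such $N$.

\begin{theorem}
\label{thm:leit}
Let $W$ satisfy (H1) and (H2), and let $A\in\M$.
\begin{enumerate}
\item Along every dyadic scheme, $\mathcal M_{q_j,K_j}(A)\to|\Omega|W^{\tr}(A)$.
\item One has $\lim_{q\to1}\mathcal M_{q,K}(A)=|\Omega|W^{\qc}(A)$ for every fixed $K$ if and only if $W^{\qc}(A)=W^{\tr}(A)$.
\item The map $y_A$ is a global minimizer of \eqref{P} for all $q$ and $K$ if and only if some $P\in\mathcal P$ satisfies $P\le W$ and $P(A)=W(A)$.
\end{enumerate}
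\end{theorem}

\begin{proof}
If $P\in\mathcal P$ and $P\le W$, then Theorem~\ref{thm:quad} gives $\mathcal L_{q,K}(y_A+\eta)\ge|\Omega_q|P(A)$ for every admissible variation. Hence
\begin{equation}
\label{eq:lower}
\mathcal M_{q,K}(A)\ge|\Omega_q|W^{\tr}(A).
\end{equation}
Together with items 3 and 2 of Theorem~\ref{thm:main}, this proves item 1 and the sufficiency in item 2. The sufficiency in item 3 follows from \eqref{eq:lower} and $\mathcal L_{q,K}(y_A)=|\Omega_q|W(A)$.

For the necessity in item 2, take $K_j=\{1,2,4,\dots,2^{j-1}\}$. Choose $q_j$ so close to one that $2^j(1-q_j)<1/j$ and $\mathcal M_{q_j,K_j}(A)$ is within $1/j$ of $|\Omega|W^{\qc}(A)$. Item 1 then gives $W^{\qc}(A)=W^{\tr}(A)$.

For the necessity in item 3, we have $\mathcal M_{q,K}(A)=|\Omega_q|W(A)$ for all $q$ and $K$. Item 1 gives $W(A)=W^{\tr}(A)$, and Lemma~\ref{lem:dual} supplies $P$.
\end{proof}

\begin{corollary}
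\label{cor:poly}
Let $\min(m,d)\le2$, and let $W$ satisfy (H1) and (H2).
\begin{enumerate}
\item The infima $\mathcal M_{q,K}(A)$ tend to the classical infimum as $q\to1$, for every $K$, if and only if Leitmann's method is exact at $A$.
\item The function $W$ is polyconvex if and only if $y_A$ is a global minimizer of \eqref{P} for all $A$, $q$ and $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $P$ attain $W^{\tr}(A)$. Write its quadratic part as a nonnegative form $Q_0$ plus a combination of minors. Then $N=P-Q_0(\cdot-A)$ is an affine combination of minors with $N\le W$ and $N(A)=W^{\tr}(A)$. Conversely, all affine combinations of minors belong to $\mathcal P$ in these dimensions. So exactness at $A$ means $W^{\qc}(A)=W^{\tr}(A)$. Both statements now follow from Theorem~\ref{thm:leit} and \eqref{eq:pc}.
\end{proof}

\begin{ex}
Let $m=d=2$, and let $W$ be the squared distance to the set of three matrices
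\[
\diag(1,5),\qquad\diag(2,-4),\qquad\diag(-3,-1).
\]
They have sum zero, and so do their determinants. The uniform measure on them is therefore balanced, and $W^{\tr}(0)=0$. No two of them differ by a matrix of rank one. By \v Sver\'ak's three-matrix theorem and Zhang's truncation lemma (see \cite{Muller}), $W^{\qc}$ then vanishes only at the three matrices. With zero boundary data the classical infimum is thus positive, while the quantum infima tend to zero along every dyadic scheme.
\end{ex}

In the last two examples $K$ is arbitrary and fixed, so the operator of \cite{BMT} is included. Suppose that $W$ is quasiconvex, and that some bounded stationary $U$ satisfies
\begin{equation}
\label{eq:test}
\E\,W(A+\delta U(0))<W(A).
\end{equation}
The zero map and the map $\tau_1U$ show that Lemma~\ref{lem:recovery} applies with
\[
f(t)=\min\bigl\{W(A),\ \E\,W\bigl(A+\tau_1\,\delta U(0)T(t)^{-1}\bigr)\bigr\}.
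\]
This function is continuous, and is smaller than $W(A)$ where $t_1=\dots=t_d$. Hence
\[
\limsup_{q\to1}\mathcal M_{q,K}(A)<|\Omega|W(A),
\]
and the right-hand side is the classical minimum.

\begin{ex}
Let $m=d=2$, and let $g(F)$ be the product of the positive parts of the eigenvalues of $(F+F^T)/2$. This is one of the functions that \v Sver\'ak \cite{Sverak1} proved to be quasiconvex on symmetric matrices. We need only the inequality
\[
\int_{]0,1[^2}g(I+D^2\psi)\,dt\ge1
\]
for smooth periodic $\psi$. It follows from the area formula: minimizing $|t|^2/2+\psi(t)-\xi\cdot t$ shows that each $\xi$ equals $t+\nabla\psi(t)$ at a point where $I+D^2\psi\ge0$.

For a smooth periodic $\varphi$, the Helmholtz decomposition gives $\psi$ with $\|\nabla\varphi-D^2\psi\|_2=\|\operatorname{curl}\varphi\|_2$ and $\|D^2\psi\|_2\le\|\nabla\varphi\|_2$. Since $|g(F)-g(F')|\le C(|F|+|F'|)|F-F'|$, we obtain
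\[
\int_{]0,1[^2}g(I+\nabla\varphi)\,dt\ge1-\eps-\eps\|\nabla\varphi\|_2^2-C_\eps\|\operatorname{curl}\varphi\|_2^2
\]
for each $\eps>0$. Put
\[
W_0(F)=g(F)+\eps|F|^2+C_\eps(F_{12}-F_{21})^2,\qquad W=W_0^{\qc}.
\]
Then $W$ is quasiconvex, $\eps|F|^2\le W\le W_0$, and $W(I)\ge1$.

Let $R>4\max K$ be an integer, and let $\phi$ be four times the indicator function of $R\Z^2$. Let $c_l$ be the coefficient of $s^l$ in $\bigl(\sum_{k\in K}(s^k-s^{-k})\bigr)^2$, so that $c_0=-2|K|$ and $\sum_lc_l^+\le2|K|^2$. In a period centered at the origin, the symmetric matrix $F=I+(\delta_i\delta_{i'}\phi)_{i,i'}$ differs from $I$ only at the following points.
\begin{itemize}
\item At the origin, $F=(1-2|K|)I$ and $g(F)=0$.
\item At the $4|K|^2$ points $(\pm k,\pm k')$ with $k,k'\in K$, the diagonal entries are $1$ and the others are $\pm1$. There $g(F)=0$.
\item At $(l,0)$ and $(0,l)$ with $l\ne0$, we have $g(F)=(1+c_l)^+\le1+c_l^+$.
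\end{itemize}
The sum of $g(F)-1$ over a period is thus at most $-1$. Let $U$ be a uniformly random translate of $(\delta_1\phi,\delta_2\phi)$. Then
\[
\E\,W(I+\delta U(0))\le1-R^{-2}+C_K\eps,
\]
with $C_K$ independent of $\eps$. For small $\eps$, inequality \eqref{eq:test} holds at $A=I$.
\end{ex}

\begin{ex}
Let $m=d=3$ and $A=\alpha I$, with $\alpha>0$ and $\alpha\ne1$. The neo-Hookean energy
\[
W(F)=\eps|F|^2+(\det F-1)^2
\]
is polyconvex. We use three resonant waves, as in \cite{Sverak2}. Put $s(\theta)=\sum_{k\in K}\sin k\theta$, and fix a small $\theta>0$, so that $s(\theta)\ne0$ and $s(2\theta)\ne2s(\theta)$. Let
\[
\kappa^1=(\theta,0,\theta),\qquad\kappa^2=(0,\theta,\theta),\qquad\kappa^3=\kappa^1+\kappa^2,
\]
and let $\xi^l$ be obtained by applying $s$ to each entry of $\kappa^l$. Then
\[
\det(\xi^1,\xi^2,\xi^3)=s(\theta)^2\bigl(s(2\theta)-2s(\theta)\bigr)\ne0 .
\]
A cyclic permutation of the dual basis gives a basis $a^1,a^2,a^3$ with $a^l\cdot\xi^l=0$. Let $(z_1,z_2)$ be uniformly distributed in $\T^2$, and put $z_3=z_1+z_2$. The map $U_0(x)=\sum_la^l\sin(z_l+\kappa^l\cdot x)$ is stationary, and
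\[
X:=\delta U_0(0)=\sum_la^l(\xi^l)^T\cos z_l .
\]
The matrix $X$ has trace zero. Its $2\times2$ minors have mean zero, because the three cosines are orthogonal. On the other hand,
\[
\E\det X=\tfrac14\det(a^1,a^2,a^3)\det(\xi^1,\xi^2,\xi^3)\ne0 .
\]
It follows that
\[
\E\,W(A+\lambda X)-W(A)=\eps\lambda^2\,\E|X|^2+2(\alpha^3-1)\lambda^3\,\E\det X+O(\lambda^4),
\]
with a remainder independent of $\eps$. Choose a small $\lambda$ of the appropriate sign. Then \eqref{eq:test} holds with $U=\lambda U_0$ for all sufficiently small $\eps$. In three dimensions, therefore, polyconvexity does not ensure the correct classical limit for any set of steps.
\end{ex}

\end{document}
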